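\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,geometry,natbib}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{\Large\textbf{The Storage Cost of Multi-Layer Regression: Exact Trade-Offs Between Samples, Memory and Accuracy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-layer kernel machines aim at minimax optimal regression with little storage. We determine how much storage is necessary, for any method, when the regression function is a composition of H\"older smooth layers with input dimension $d$, hidden width $t\ge2$ and minimax rate $n^{-2/(2+p)}$. For all sufficiently large $d$, the best risk attainable with $M$ bits in one pass over $n$ samples is
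\[
\max\big\{n^{-2/(2+p)},\ M^{-2/p},\ (nM)^{-1/(2+p-\chi)}\big\},
\]
up to an arbitrarily small loss in the exponent. Here $\chi=\min\{1,d/(q(d+t)-d)\}$ if the first layer has smoothness $q>1$ and some later layer has smoothness at most one, and $\chi=1$ otherwise. Minimax optimality therefore takes $n^{1-2\chi/(2+p)}$ bits. This is the size of the optimal model when $\chi=1$, and approaches the size of the data set as $\chi\to0$. The polynomial gap for $\chi<1$ persists over $n^{o(1)}$ epochs, and a gap also occurs for compositions of two Laplace kernel spaces. The lower bounds are unconditional. The sharp one rests on a new comparison argument, in which part of the regression noise is disclosed and then gradually withdrawn.
\end{abstract}

\section{Introduction}
Suppose that we observe $n$ independent pairs from the regression model
\begin{equation}\label{eq:model}
y_i=f^*(x_i)+\xi_i,\qquad i=1,\ldots,n,
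\end{equation}
where $x_i$ has distribution $\rho$ on $[0,1]^d$ and $\xi_i\sim N(0,1)$ is independent of $x_i$. A multi-layer model postulates that
\begin{equation}\label{eq:comp}
f^*=f_L\circ\cdots\circ f_2\circ f_1,
\end{equation}
where layer $l$ has H\"older smoothness $q_l$ and the hidden layers have width $t$. We call $h=f_1$ the \emph{feature map} and $g=f_L\circ\cdots\circ f_2$ the \emph{head}. The statistical theory of such models is well developed \citep{jlt,sh}. When $d$ is large, the $\eps$-entropy of the class has order $\eps^{-p}$, where $p=d/\{q_1\prod_{l\ge2}(q_l\wedge1)\}$. The minimax risk then has order $n^{-2/(2+p)}$, and an optimal estimate can be written down with about $n^{p/(2+p)}$ bits. We call this number the \emph{model size}.

\citet{dz} ask for more than the optimal rate. Their multi-layer kernel machine is designed to be optimal and also economical in space. They count as storage the weights and gradients that are carried through training, and report $O(n\log^2n)$ storage in a benchmark case. Their risk bound, stated in terms of the H\"older indices of the layers, concerns the exact empirical risk minimizer. This leaves open how much storage optimality requires. For one layer, storage of about the model size is enough, even in a single pass \citep{zs,ql}. For several layers the representation has to be found as well as stored, and the requirement could lie anywhere between the model size and the $n\log n$ bits that hold the data.

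We answer this question. Write $q=q_1$. If $q_l\le1$ for some $l\ge2$, which includes the case of a Lipschitz head, let
\begin{equation}\label{eq:chi}
\chi=\min\Big\{1,\frac{d}{q(d+t)-d}\Big\}.
\end{equation}
Otherwise let $\chi=1$. For $q>1$, $t\ge2$ and all $d$ above an explicit threshold, we prove that the optimal risk of a one-pass learner with $M$ bits has the same exponent as
\begin{equation}\label{eq:psi}
\Psi(n,M)=\max\big\{n^{-2/(2+p)},\ M^{-2/p},\ (nM)^{-1/(2+p-\chi)}\big\}.
\end{equation}
The first two terms are the usual costs of noise and of representation. The third is the cost of finding the representation. It matters precisely when the head is no smoother than Lipschitz and $q>2d/(d+t)$. In that case a network of the statistically optimal size cannot be trained to the optimal rate in a few epochs by any algorithm whose working memory is comparable to the network.

Both directions need a new argument. The upper bound comes from a procedure that never tries to identify $g$ or $h$. It maintains a list of candidate functions on each small cube, and refines all lists by examining a few random cubes at a time. For the lower bound we hide an oscillating pattern in each of many regions, and multiply it by independent amplitudes on the small cubes. Only pairs of observations from one small cube are then informative, so the learner has to hold each observation while it waits for partners. The difficulty is to exclude every indirect way of accumulating evidence. We do so with a relative entropy in which the learner's state is supplemented by a noisy copy of the errors $\xi_i$. A Gaussian integration by parts shows that most of the information in a new observation is offset by slightly degrading this copy.

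Our results differ in several ways from earlier work on memory. Trade-offs derived from communication complexity are known for sparse and tensor models in high dimension \citep{shamir,sd,bgmnw,ds,dh}. The closest in spirit is \citet{dh}, who prove that overparameterization is necessary in asymmetric tensor PCA. Our bound for many epochs follows that line of work, but it does not reach the exponent in \eqref{eq:psi}. That pairs of observations cost memory multiplied by time is an idea from uniformity testing \citep{dgkr}. In our problem the learner must in addition be prevented from summing responses against the hidden pattern. A second line of work, begun by \citet{raz}, treats learning from orthogonal families; see \citet{gklr}, the recent resolution of their conjecture \citep{lpn}, and \citet{ghps,hd,noisy} for further trade-offs. We are not aware of any previous determination of the storage needed by a multi-layer nonparametric class. Differentiating an information quantity along a path of Gaussian side channels is familiar from adaptive interpolation \citep{bm}, and we rely on the mismatched estimation formula of \citet{verdu}.

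Section \ref{sec:method} describes the estimator. Section \ref{sec:theory} states the rates for one and for many epochs, and Section \ref{sec:examples} gives examples, including compositions of reproducing kernel Hilbert spaces (RKHSs). Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Multi-Scale List Estimation}\label{sec:method}
The estimator has three stages. The first learns a head that explains the data locally. The second learns the feature map at finer and finer resolution, each time shortening the local lists. The third picks one function from each list. Algorithm \ref{alg} gives an overview, and the details follow.

Throughout, $q=q_1>1$ and $b=1-1/q$. The smoothness of the head is
\[
s=\prod_{l\ge2}(q_l\wedge1)\quad\text{if }\min_{l\ge2}q_l\le1,\qquad s=\min\{2,q_2,\ldots,q_L\}\quad\text{otherwise},
\]
so that $p=d/\{q(s\wedge1)\}$.

\begin{algorithm}[ht]
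\caption{One-pass multi-scale list estimation}\label{alg}
\begin{algorithmic}[1]
\Require Target accuracy $\eps$, storage $M$, and the number $J$ of scales.
\State Probe random cells, and select $\Theta\in\mathcal L_\infty$ by the head rule.
\For{$\mathcal L=\mathcal L_{m_0},\ldots,\mathcal L_{m_J}$ if $s\le1$, or $\mathcal L=\mathcal L'$ if $s>1$}
\State Probe random cells with the lists of $\Theta$, keeping the best function on each.
\State Replace $\Theta$ by an element of $\mathcal L$ that passes the refinement rule.
\EndFor
\Ensure Probe every cell at the top level, and return the best function in its list.
\end{algorithmic}
\end{algorithm}

\subsection{Local lists}
Put $\delta=\eps^{1/(s\wedge1)}$, and divide $[0,1]^d$ into $H\asymp\delta^{-d/q}=\eps^{-p}$ equal cubes, called \emph{cells}. For a cell $c$ let $\|\phi\|_c^2=H\int_c\phi^2d\rho$. A \emph{list map} $\Theta$ assigns to every cell a finite set $\Theta(c)$ of functions on $c$.

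Let $\mathcal G$ be a smallest $\eps$-net, in the supremum norm on the range of possible features, of the set of heads. Its elements are taken to be heads. Let $\mathcal Q_c$ be a set of $\eps^{-O(1)}$ uniformly bounded polynomial maps $c\to\R^t$ of degree less than $q$, such that every feature map, and every difference of two feature maps, is within $O(\delta)$ of one of them on $c$. We use three kinds of families of list maps.
\begin{itemize}
\item $\mathcal L_\infty$ is indexed by $\bar g\in\mathcal G$, and $\Theta(c)=\{\bar g\circ P:P\in\mathcal Q_c\}$.
\item For $s\le1$ and $1\le m\le1/\delta$, the family $\mathcal L_m$ is indexed by $\bar g\in\mathcal G$ and by $\bar h$ in a smallest $m\delta$-net of the feature maps. Split $c$ into $\lceil m^b\rceil^d$ equal subcells $z$ with centers $x_z$, and let $[u]$ be the point of $\delta\mathbb Z^t\cap[-m\delta,m\delta]^t$ nearest to $u$. Then
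\begin{equation}\label{eq:list}
\Theta(c)=\Big\{\sum_z\mathbf 1_z\cdot\bar g\big(\bar h+[P(x_z)]\big):P\in\mathcal Q_c\Big\}.
\end{equation}
\item For $s>1$, the family $\mathcal L'$ is indexed by $\bar g\in\mathcal G$ and by $\bar h$ in a smallest $\eps^{1/s}$-net of the feature maps, and $\Theta(c)=\{\bar g(\bar h)+\nabla\bar g(\bar h)^\top P:P\in\mathcal Q_c\}$.
\end{itemize}
The scales are $m_j=m_0^{1-j/J}$, where $m_0^{t+bd}=\eps^{-2}$. For a family $\mathcal L$ we write $E=\log|\mathcal L|+\Lambda$, where in this section $\Lambda$ is a large multiple of $\log(1/\eps)$.

\subsection{Probes}
A \emph{level} is a number $\ell\in\{1,2,4,\ldots\}$ with $\ell\le\eps^{-2}$. A \emph{window} of level $\ell$ is the next stretch of the data, whose length is Poisson with mean $\ell\Lambda H$. To \emph{probe} a cell $c$ during the window is to retain enough information to evaluate
\begin{equation}\label{eq:score}
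\mathcal S(\phi)=\|\phi\|_c^2-\frac{2}{\ell\Lambda}\sum_{i\text{ in the window},\ x_i\in c}y_i\phi(x_i)
\end{equation}
for the functions $\phi$ of interest. For lists from $\mathcal L_\infty$ we store the observations that fall in $c$. The other lists span spaces of small dimension, and we keep one running sum for each spanning function. Many cells may be probed in the same window. The low levels are needed to find rare cells on which the error is large.

\subsection{Selection rules}
\emph{Head rule.} For each level let $k_\ell=E/(\ell\eps^2)$. Use $\lceil k_\ell/H\rceil$ windows, and in each of them probe every cell independently with probability $k_\ell/(H\lceil k_\ell/H\rceil)$. Say that $\Theta'$ \emph{beats} $\Theta$ on a probe of $c$ if $\min_{\Theta(c)}\mathcal S>\min_{\Theta'(c)}\mathcal S+C_1/\ell$. Select any $\Theta\in\mathcal L_\infty$ that no single rival beats on more than $2E$ probes of one level.

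\emph{Refinement rule.} For each level select every cell independently with probability $\varpi_\ell=\min\{1,E/(H\ell\eps^2)\}$, where $E$ refers to the new family. Probe the selected cells, as many per window as storage permits. For each, keep only the index of a minimizer $\hat\phi$ of $\mathcal S$ over the current list. Say that a new list map $\Theta$ \emph{misses} the probe if $\min_{\phi\in\Theta(c)}\|\phi-\hat\phi\|_c^2>C_2/\ell$. Select any $\Theta$ that misses at most $3A\varpi_\ell H\ell\eps^2$ probes at every level.

The constants $C_1,C_2,A$ are specified in Appendix \ref{app:upper}. If no candidate qualifies, or if storage or data run out, the estimate is zero.

\section{Statistical Estimation}\label{sec:theory}
\subsection{Definitions}
A function belongs to the H\"older ball of index $r>0$ and radius $B$ if its derivatives of order at most $\lceil r\rceil-1$ are bounded by $B$, and those of order $\lceil r\rceil-1$ are H\"older continuous with exponent $r-\lceil r\rceil+1$ and constant $B$. Index one thus means Lipschitz. Fix $L\ge2$, $t\ge2$, $B>0$ and $q_1,\ldots,q_L>0$ with $q_1>1$. Let $\mathcal F$ be the set of compositions \eqref{eq:comp} with $f_1:[0,1]^d\to\R^t$, $f_l:\R^t\to\R^t$ for $1<l<L$, and $f_L:\R^t\to\R$, where every coordinate of $f_l$ is in the ball of index $q_l$ and radius $B$.

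A \emph{learner with $M$ bits and $T$ epochs} reads the sample $T$ times in the same order. Between observations it keeps only a state in $\{0,1\}^M$. The next state may be any measurable function of the present state, the present observation, the time, and a random seed that is independent of the data. The estimate $\hat f$ is a function of the last state and the seed. Neither computation nor the seed is charged, so random features are free. Define
\[
\mathcal R_T(n,M)=\sup_\rho\ \inf_{\text{learners}}\ \sup_{f^*\in\mathcal F}\ \E\int(\hat f-f^*)^2d\rho,
\]
where $\rho$ ranges over distributions with density at most $2$. In particular, the learner may know $\rho$. Constants in $\lesssim$ and $\asymp$ do not depend on $n,M,T$ or the accuracy.

We assume that the input dimension is large, in the following sense:
\begin{equation}\label{eq:cond}
d\ge qt;\qquad b(t+bd)>2s(t+b)\ \text{ if }\chi<1;\qquad d\ge\frac{2qs}{s-1}\ \text{ if }s>1.
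\end{equation}
The first condition says that the feature map is the most complex layer. It implies the second when $q\ge4$, because then $b(t+bd)\ge(q-1)t\ge2t+2$.

\subsection{Convergence rates of estimation}
Our main result identifies the risk as a function of both resources.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:cond}, and define $\chi$ and $\Psi$ by \eqref{eq:chi} and \eqref{eq:psi}. For every $\gamma\in(0,1)$ and all $n,M\ge1$,
\[
\frac{\Psi(n,M)}{\log^2(2nM)}\ \lesssim\ \mathcal R_1(n,M)\ \lesssim\ \Big\{\Psi(n,M)+M^{-2/(2+t/s)}\Big\}^{1-\gamma}.
\]
Consequently:
\begin{enumerate}
\item[(i)] If $p\ge t/s+2$, then $\mathcal R_1(n,M)=\Psi(n,M)^{1+o(1)}$ as $\min(n,M)\to\infty$.
\item[(ii)] If $p\ge t/s+2\chi$, then $\mathcal R_1(n,\lceil n^\mu\rceil)=n^{-2/(2+p)+o(1)}$ if and only if
\[
\mu\ \ge\ 1-\frac{2\chi}{2+p}.
\]
\end{enumerate}
\end{theorem}

\noindent
Three comments are in order. First, for fixed layer smoothness and width, every assumption above holds once $d$ is large enough. The lower bound applies to all learners, whatever their architecture or optimizer.

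Second, a smoother feature map improves the rate but moves the storage closer to $n$. If $q$ and $d$ grow with $p$ fixed and $s\le1$, the minimax rate and the model size stay the same, while the storage exponent tends to one.

Third, we outline where $\chi$ comes from. Suppose that $h$ is known to within $m\delta$. This knowledge has $Hm^{-d/q}$ degrees of freedom. It leaves $m^t$ possible values of $h$ at a point, and $m^{bd}$ subcells of a cell on which $h$ is nearly constant. Probing a cell therefore costs $m^{t+bd}$ running sums or $\eps^{-2}$ stored observations, whichever is less, and it lasts for $H\eps^{-2}$ steps. The product of storage and time that is needed to pass scale $m$ is
\[
Hm^{-d/q}\cdot\min\{m^{t+bd},\eps^{-2}\}\cdot H\eps^{-2}.
\]
Its maximum over $m$ is $\eps^{-2(2+p-\chi)}$. Algorithm \ref{alg} attains this cost, and the lower bound shows that the worst scale cannot be circumvented.

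\subsection{Convergence rates with many epochs}
Revisiting the data does not remove the gap, unless the number of epochs is itself polynomial in $n$.

\begin{theorem}\label{thm:epochs}
Assume \eqref{eq:cond} and $\chi<1$, and let $\chi'=2\chi/(1+\chi)<1$. For all $n,M,T\ge1$,
\[
\mathcal R_T(n,M)\ \gtrsim\ \big\{nMT\log^3(2nMT)\big\}^{-1/(2+p-\chi')}.
\]
In particular, risk $n^{-2/(2+p)+o(1)}$ requires $MT\ge n^{1-2\chi'/(2+p)-o(1)}$.
\end{theorem}

\noindent
Together with Theorem \ref{thm:main}, this gives a dichotomy under \eqref{eq:cond} and $p\ge t/s+2$. \emph{Storage $n^{p/(2+p)+o(1)}$ and $n^{o(1)}$ epochs suffice for the minimax exponent if and only if $s>1$ or $q\le2d/(d+t)$.} When they suffice, one epoch is enough. The theorem covers full-batch gradient descent and stochastic gradient descent with a fixed data order, where $M$ counts the bits in the weights, the accumulated gradients and the optimizer state.

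\subsection{Storage complexities}
Table \ref{tab} collects the exponents.

\begin{table}[ht]
\caption{Exponents of $n$ in the number of bits needed for the minimax rate, under \eqref{eq:cond} and $p\ge t/s+2\chi$. All are exact except the one marked $\ge$.}\label{tab}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
\hline
 & Model size & One epoch & $n^{o(1)}$ epochs\\
\hline
$s>1$ or $q\le\frac{2d}{d+t}$ & $\frac p{2+p}$ & $\frac p{2+p}$ & $\frac p{2+p}$\\
\hline
$s\le1$ and $q>\frac{2d}{d+t}$ & $\frac p{2+p}$ & $1-\frac{2\chi}{2+p}$ & $\ge1-\frac{2\chi'}{2+p}$\\
\hline
\end{tabular}
\end{table}

\section{Examples}\label{sec:examples}
\begin{example}
Take two features of smoothness $q=10$ in dimension $d=25$, followed by a Lipschitz head. Then $p=5/2$ and $\chi=5/49$. The minimax risk is $n^{-4/9}$ and the model size is $n^{5/9}$. The storage needed in one pass is $n^{421/441}\approx n^{0.95}$. With any number of epochs, $MT$ must be at least $n^{223/243-o(1)}$, which is about $n^{0.92}$.
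\end{example}

\begin{example}
Take the compositional RKHS class of \citet{dz} with two Laplace kernels and hidden width $t\ge2$. That is, $f^*=g\circ h$, where the coordinates of $h$ lie in a fixed ball of the Sobolev space $W_2^{(d+1)/2}(\R^d)$ and $g$ lies in a fixed ball of $W_2^{(t+1)/2}(\R^t)$. For this class we prove a gap, but do not determine its exact size.
\end{example}

\begin{proposition}\label{prop:laplace}
Let $d\ge8$. The minimax risk over the Laplace class has order $n^{-(d+1)/(3d+1)}$, and the model size is $n^{2d/(3d+1)}$. Attaining this rate up to a factor $n^{o(1)}$ requires
\[
M\ge n^{1-\frac{6(d+1)}{(d-1)(3d+1)}-o(1)}\ \text{ if }T=1,\qquad MT\ge n^{1-\frac8{3d+1}-o(1)}\ \text{ for any }T.
\]
\end{proposition}

\noindent
For large $d$, the model has about $n^{2/3}$ parameters, but training it optimally in a few epochs takes storage $n^{1-O(1/d)}$. Nearly linear storage is thus a property of the estimation problem.

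\section{Conclusion}\label{sec:conclusion}
We have found the exact trade-off between samples, storage and accuracy for one-pass regression over H\"older compositions in large input dimension. We have also found exactly when storage of the order of the model size is compatible with minimax optimality in few epochs. Several questions remain open: the exact exponent for many epochs, a scalar hidden layer, classes whose head is the most complex layer, and reshuffling of the data between epochs. Algorithm \ref{alg} searches over nets, so our upper bound concerns storage and says nothing about running time.

\appendix
\section{Proof of the Upper Bound}\label{app:upper}
We use the following standard fact repeatedly. If $X$ is a centered random vector whose unit linear functionals are sub-Gaussian with variance proxy $v$, and $S$ takes at most $2^M$ values, then
\begin{equation}\label{eq:subg}
\E\,|\E[X\mid S]|^2\le2vM\log2.
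\end{equation}
Indeed, Jensen's inequality gives $|\E[X\mid S=u]|^2\le2v\log\{1/\mathbb P(S=u)\}$. This fact is needed only for the lower bounds; the present section needs only Chernoff bounds.

For a list map let $d_c(\Theta)=\min_{\phi\in\Theta(c)}\|\phi-f^*\|_c^2$. Call $\Theta$ \emph{$A$-accurate} if, for every level $\ell$, at most $AH\ell\eps^2$ cells have $d_c(\Theta)>A/\ell$. All list elements are uniformly bounded and the density is at most $2$, so $d_c\lesssim1$. Summing over levels, an $A$-accurate map satisfies
\begin{equation}\label{eq:avg}
H^{-1}\sum_cd_c(\Theta)\lesssim\Lambda\eps^2 .
\end{equation}

\paragraph{Step 1: the families.}
Heads lie in a H\"older ball of index $s$. The $u$-entropy of a ball of index $r$ on a $k$-dimensional cube is $O(u^{-k/r})$ \citep{kt}. Hence
\[
\log|\mathcal L_\infty|\lesssim\eps^{-t/s}\lesssim H,\qquad\log|\mathcal L_m|\lesssim\eps^{-t/s}+Hm^{-d/q},\qquad\log|\mathcal L'|\lesssim\eps^{-p/s},
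\]
where we used $d\ge qt$. Also $m_0\le1/\eps\le1/\delta$, since $t\ge2$.

Each family contains a map $\Theta^*$ with $\max_cd_c(\Theta^*)\lesssim\eps^2$. To see this, write $f^*=g\circ h$, and take the net points $\bar g,\bar h$ nearest to $g,h$. For $\mathcal L_\infty$ the claim follows from the choice of $\mathcal Q_c$. For $\mathcal L_m$, the difference $\Delta=h-\bar h$ has $\|\Delta\|_\infty\le m\delta$ and bounded H\"older norm. The Landau--Kolmogorov inequality gives $\|\nabla\Delta\|_\infty\lesssim(m\delta)^b$. A subcell has side $O(\delta^{1/q}m^{-b})$, so $\Delta$ varies by $O(\delta)$ on it. For a suitable $P$, the argument of $\bar g$ in \eqref{eq:list} is therefore within $O(\delta)$ of $h$, and the error is $O(\delta^s+\eps)=O(\eps)$. For $\mathcal L'$, expand $\bar g$ at $\bar h$. The remainder is $O(\|\Delta\|_\infty^s)=O(\eps)$.

Every list has $\eps^{-O(1)}$ elements. A list from $\mathcal L_m$ consists of sums of $O(m^{t+bd})$ spanning functions $\mathbf 1_z\,\bar g(\bar h+u)$. A list from $\mathcal L'$ consists of combinations of $O(1)$ functions with bounded coefficients.

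\paragraph{Step 2: a single probe.}
Fix a bounded $\phi$, and let $X$ be the centered version of the sum of $y_i(\phi-f^*)(x_i)$ over the probe. It is a compound Poisson sum, so $\log\E e^{uX}\le Cu^2\ell\Lambda\|\phi-f^*\|_c^2$ for $|u|\le1$. By Chernoff's bound with a small constant $u$,
\begin{equation}\label{eq:probe}
\big|\mathcal S(\phi)-\mathcal S(f^*)-\|\phi-f^*\|_c^2\big|\le\tfrac12\|\phi-f^*\|_c^2+1/\ell,
\end{equation}
except with a probability that is below any prescribed power of $\eps$ when $\Lambda$ is a large enough multiple of $\log(1/\eps)$. Keeping all stored numbers to $O(\Lambda)$ bits changes $\mathcal S$ negligibly and preserves \eqref{eq:probe}. Here we use that functions from $\mathcal L_\infty$ are H\"older continuous on each cell. If \eqref{eq:probe} holds throughout $\Theta(c)$, then
\begin{equation}\label{eq:oracle}
\tfrac12d_c(\Theta)-\tfrac1\ell\le\min_{\Theta(c)}\mathcal S-\mathcal S(f^*)\le\tfrac32d_c(\Theta)+\tfrac1\ell,\qquad\|\hat\phi-f^*\|_c^2\le3d_c(\Theta)+\tfrac4\ell .
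\end{equation}
Because window lengths are Poisson, the data of distinct pairs (window, cell) are independent. Below, ``with high probability'' means with probability $1-O(\eps^2)$.

\paragraph{Step 3: the head rule.}
Choose $C_1$, and then $A\ge16$, so that \eqref{eq:oracle} for the two lists implies the following: a given $\Theta$ does not beat $\Theta^*$, and $\Theta^*$ beats $\Theta$ whenever $d_c(\Theta)>A/\ell$. For fixed $\Theta$ and $\ell$, the number of probes on which $\Theta$ beats $\Theta^*$ is a sum of independent indicators with mean at most one. It exceeds $2E$ with probability at most $e^{2-2E}$. If more than $16H\ell\eps^2$ cells have $d_c(\Theta)>A/\ell$, then the number of probes on which $\Theta^*$ beats $\Theta$ has mean at least $8E$. It is at most $2E$ with probability at most $e^{-2E}$. By a union bound over $\mathcal L_\infty$ and the levels, with high probability $\Theta^*$ qualifies and every qualifying map is $A$-accurate.

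\paragraph{Step 4: the refinement rule.}
Condition on the past, and suppose that the current map $\Theta_0$ is $A$-accurate with $A\ge1$. Fix a level and put $u=\varpi_\ell H\ell\eps^2$. Either all cells are selected, or $u=E$. Call $c$ bad if $d_c(\Theta_0)>A/\ell$. With high probability, \eqref{eq:oracle} holds on all probes and at most $3Au$ selected cells are bad. On the other selected cells, $\|\hat\phi-f^*\|_c^2\le7A/\ell$. For $C_2$ large in terms of $A$, the map $\Theta^*$ of the new family misses only bad cells, so it qualifies.

Choose $A'\ge24A$ so large that a selected cell with $d_c(\Theta)>A'/\ell$ is bad or is missed by $\Theta$. For a qualifying $\Theta$, at most $6Au$ such cells are selected. If $\Theta$ has more than $24AH\ell\eps^2$ such cells in total, this is impossible when $\varpi_\ell=1$, and has probability at most $e^{-6E}$ otherwise. By a union bound, the new map is $A'$-accurate with high probability.

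The number of stages is constant. The last map is therefore $O(1)$-accurate, and \eqref{eq:avg} and \eqref{eq:oracle} show that the risk of Algorithm \ref{alg} is $O(\Lambda\eps^2)$, provided that it stays within its resources.

\paragraph{Step 5: resources.}
We omit powers of $\Lambda$. The numbers of selected cells, the numbers of observations in probes and the total window length are within such factors of the bounds below with high probability. The head rule stores $\eps^{-t/s-2}$ observations and uses $H\eps^{-2}$ samples. In later stages, the current map and the retained indices take $H$ bits.

Suppose that a probe costs $K$ bits, where $K\lesssim\eps^{-2}\lesssim M$. A refinement probes at most $E/(\ell\eps^2)$ cells at level $\ell$, and serves $M/K$ of them per window. It thus uses at most $H\eps^{-2}(1+EK/M)$ samples.

For $s\le1$, the step into $\mathcal L_{m_j}$ has $K\lesssim\min\{\eps^{-2},\eps^{-2/J}m_j^{t+bd}\}$. The maximum of $m^{t+bd-d/q}$ over $[1,m_0]$ is attained at an endpoint and equals $\eps^{-2(1-\chi)}$. Hence
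\begin{equation}\label{eq:EK}
EK\lesssim\eps^{-t/s-2}+\eps^{-2/J}H\eps^{-2(1-\chi)}.
\end{equation}
For $s>1$ we have $EK\lesssim\eps^{-p/s-2}\lesssim H$ by \eqref{eq:cond}. The output stage has $K=O(1)$, so it probes all cells in one window. Up to logarithms, it therefore suffices that
\[
n\ge\eps^{-2-p},\qquad M\ge\eps^{-p}+\eps^{-2-t/s},\qquad nM\ge\eps^{-2/J}\eps^{-2(2+p-\chi)}.
\]
Take $\eps^2=\{\Psi+M^{-2/(2+t/s)}\}^{1-\gamma/2}$ and $J$ large. When this $\eps$ is not small, use $\hat f=0$. This proves the upper bound in Theorem \ref{thm:main}.\hfill$\square$

\section{General Lower Bounds}
From now on $\Lambda=\log(1/\eps)$, and $\eps$ is below a sufficiently small constant. In bounding an average risk from below, we may fix the seed and consider deterministic learners.

An \emph{$(\eps,H,N,\lambda)$-family} in a function class consists of the following. There is a design $\rho$ whose support is divided into $N$ regions, each of which is divided into $H/N$ cells of mass $1/H$. Each region $R$ has a finite collection of \emph{patterns} $F:R\to[-1,1]$, and $\E_F$ denotes the uniform average over it. Both $H$ and the number of patterns are $\eps^{-O(1)}$. We require that:
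\begin{enumerate}
\item[(F1)] for all patterns $(F_R)$ and all $|\sigma_c|\le1$, the function $\eps\sum_R\sum_{c\subset R}\sigma_cF_R\mathbf 1_c$ agrees $\rho$-almost everywhere with a member of the class;
\item[(F2)] $\int_cF^2d\rho\gtrsim1/H$ for every pattern and every cell of its region;
\item[(F3)] $\E_F(\int_RF\phi\,d\rho)^2\le\lambda\int_R\phi^2d\rho$ for all $R$ and $\phi$.
\end{enumerate}

\begin{proposition}\label{prop:general}
Suppose that a class contains such a family. There is a constant $\eta>0$, depending only on the implied constants, such that the worst-case risk of any learner satisfies the following.
\begin{enumerate}
\item[(a)] If $\min\{n\eps^2,M\}\le\eta H$, the risk is $\gtrsim\eps^2$.
\item[(b)] If $T=1$, $\lambda\lesssim\eps^2/H$ and $nM\le\eta HN\eps^{-4}$, the risk is $\gtrsim\eps^2/\Lambda^2$.
\item[(c)] If $\lambda\lesssim\eps^2/N$ and $nMT\Lambda^3\le\eta N^2\eps^{-4}$, the risk is $\gtrsim\eps^2$.
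\end{enumerate}
\end{proposition}

\subsection{Proof of part (a), and two reductions}
Fix the patterns, and let the $\sigma_c$ be independent fair bits. The mutual information between $\sigma$ and the last state is at most $\min\{M,n\eps^2\}$. If this is a small multiple of $H$, Fano's inequality shows that any decoder errs on at least $H/4$ bits on average. Decode each bit by the nearer of the two candidates to $\hat f$ on its cell. By (F2), each error costs $\gtrsim\eps^2/H$. This proves (a). In proving (b) and (c) we may now assume that
\begin{equation}\label{eq:wlog}
n\eps^2\gtrsim H,\qquad M\gtrsim H,\qquad n\le\eps^{-O(1)}.
\end{equation}

\paragraph{Reduction to testing.}
Let $f_R$ be independent random functions supported on the respective regions. Suppose that, with probability $1-o(1)$, all partial sums of the $f_R$ are as in (F1). Suppose also that $\int f_R^2d\rho\ge e_0/N$ with probability at least $0.9$. Write $P_f$ for the law of the last state when the regression function is $f$. We claim that the risk is $\gtrsim e_0$ if every learner with the given resources satisfies
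\begin{equation}\label{eq:tv}
\frac1N\sum_R\E\,\TV(P_0,P_{f_R})\le0.1 .
\end{equation}
To prove this, activate each region independently with probability $1/2$. Let $f$ be the sum of the active $f_R$, and let $f_{-R}$ be this sum without region $R$. Then
\[
\sum_R\E\,\TV(P_{f_{-R}},P_{f_{-R}+f_R})=2\,\E\sum_{R\text{ inactive}}\TV(P_f,P_{f+f_R})\le0.2N.
\]
The inequality is \eqref{eq:tv}, applied for fixed $f$ to the learner that first adds $f(x_i)$ to each response. Declare $R$ active if $\int_R\hat f^2d\rho\ge e_0/(4N)$. On average at least $0.4N$ of these decisions are wrong. Discarding weak signals and functions outside the class leaves at least $0.3N$ wrong decisions. Each costs at least $e_0/(4N)$, which proves the claim.

\paragraph{A bound on the design.}
Consider $n_0\le\eps^{-O(1)}$ design points. Let $\mathbf F(x)$ be the vector of the values at $x$ of the patterns of $R$, divided by the square root of their number. The matrices $\mathbf 1_R(x_j)\mathbf F(x_j)\mathbf F(x_j)^\top$ have norm at most one, and their mean has norm at most $\lambda$ by (F3). The matrix Chernoff bound \citep{tropp} states that a sum of independent positive semidefinite $k\times k$ matrices of norm at most one has norm above $u$ with probability at most $k2^{-u}$, whenever $u$ is at least six times the norm of the mean of the sum. Hence, except with a probability below any prescribed power of $\eps$,
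\begin{equation}\label{eq:gram}
\E_F\Big(\sum_{j:x_j\in R}v_jF(x_j)\Big)^2\le G\sum_{j:x_j\in R}v_j^2\quad\text{for all }R\text{ and }v,\qquad G=C(n_0\lambda+\Lambda).
\end{equation}

\subsection{Exchanging noise for signal}
This subsection contains the main step. Let a finite set of observations be partitioned into sets $I_c$. Let $\phi_c$ be a vector supported on $I_c$ with $|\phi_c|^2\le1/16$. Let $\xi$ be a standard Gaussian vector, and let $S=S(y)$ take at most $2^M$ values. We compare two laws:
\[
\mathsf P:\ y=\xi+\sum_c\sigma_c\phi_c,\quad\sigma\sim N(0,I);\qquad\qquad\mathsf Q:\ y=\xi,\quad\sigma\sim N(0,\varsigma I),
\]
where $\varsigma\in\{0,1\}$ and $\sigma$ is independent of $\xi$. Under both laws, supplement $S$ by
\[
U_j=\sqrt{\tau_c}\,\xi_j+Z_j\quad(j\in I_c),\qquad V_c=\sqrt{\kappa_c}\,\sigma_c+Z_c',
\]
where $Z,Z'$ are independent standard Gaussian vectors. Put
\[
D(\tau,\kappa)=\KL\big(\mathsf Q^{S,U,V}\,\|\,\mathsf P^{S,U,V}\big).
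\]
By data processing, $D$ is nondecreasing in each $\tau_c$. The value $D(\tau,0)$ does not depend on $\varsigma$. Define
\[
\zeta_j=\xi_j-\sqrt{\tau_c}Z_j,\qquad\beta=\E_{\mathsf Q}[\zeta\mid S,U],\qquad\Gamma_c(\tau)=\E_{\mathsf Q}\langle\phi_c,\beta\rangle^2 .
\]
The vector $\beta$ does not depend on the $\phi_c$. The vector $\zeta$ is independent of $U$, and under $\mathsf Q$ the state $S$ is a function of $(\zeta,U)$. If all $\tau_c\le1$, then \eqref{eq:subg}, applied conditionally on $U$ with $v=2$, gives
\begin{equation}\label{eq:beta}
\E_{\mathsf Q}|\beta|^2\le3M .
\end{equation}

\begin{lemma}\label{lem:exchange}
Let every $\tau_c$ lie in $[3/4,1]$, let $\mathcal C$ be a set of cells, and let $u>0$. For $c\in\mathcal C$ put $\tau_c'=\tau_c-u/(2+2u)$ and $\kappa_c=u$. For other cells put $\tau'_c=\tau_c$ and $\kappa_c=0$. Then
\[
D(\tau',\kappa)\le D(\tau,0)+\sum_{c\in\mathcal C}\Big\{\frac u{1+u}\Gamma_c(\tau)+(1-\varsigma)\frac{u^2}2\Big\}.
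\]
\end{lemma}

\begin{proof}
Let hats denote conditional means given $(S,U,V)$. We use the following formula of \citet{verdu}. If $Y=\sqrt\gamma X+Z$, with $Z$ an independent standard Gaussian vector, and $\mathsf Q,\mathsf P$ are two laws of $X$, then the derivative in $\gamma$ of $\KL(\mathsf Q^Y\|\mathsf P^Y)$ is $\frac12\E_{\mathsf Q}|\E_{\mathsf Q}[X|Y]-\E_{\mathsf P}[X|Y]|^2$. Applied conditionally on $S$ and the remaining channels, it gives
\[
\partial_{\tau_c}D=\tfrac12\E_{\mathsf Q}\sum_{j\in I_c}(\hat\xi_j^{\mathsf P}-\hat\xi_j^{\mathsf Q})^2,\qquad\partial_{\kappa_c}D=\tfrac12\E_{\mathsf Q}(\hat\sigma_c^{\mathsf P}-\hat\sigma_c^{\mathsf Q})^2 .
\]
Given $S$, both input laws are Gaussian laws restricted to sets of positive probability. The log-densities of $(U,V)$ therefore grow at most quadratically, and the posterior means at most linearly. By dominated convergence $D$ is continuous, and these derivatives are continuous where the parameters being varied are positive.

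Under $\mathsf P$, differentiate the joint log-density of $(\sigma,y,U,V)$ in $\sigma_c$, holding $y,U,V$ fixed. The result is
\[
-(1+\kappa_c)\sigma_c+\sqrt{\kappa_c}V_c+\langle\phi_c,(1+\tau_c)\xi-\sqrt{\tau_c}U\rangle .
\]
It has mean zero given $(y,U,V)$, and hence given $(S,U,V)$. Under $\mathsf Q$, the vector $V$ is independent of $(\xi,U)$. Thus $(1+\kappa_c)\hat\sigma_c^{\mathsf Q}=\varsigma\sqrt{\kappa_c}V_c$, and $(1+\tau_c)\hat\xi^{\mathsf Q}-\sqrt{\tau_c}U=\beta$ on $I_c$. Subtracting,
\[
(1+\kappa_c)(\hat\sigma_c^{\mathsf P}-\hat\sigma_c^{\mathsf Q})=(1+\tau_c)\langle\phi_c,\hat\xi^{\mathsf P}-\hat\xi^{\mathsf Q}\rangle+\big\{\langle\phi_c,\beta\rangle+(1-\varsigma)\sqrt{\kappa_c}V_c\big\}.
\]
The term in braces has second moment $\Gamma_c+(1-\varsigma)\kappa_c$ under $\mathsf Q$. Since $(1+\tau_c)^2|\phi_c|^2\le1/4$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:pde}
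(1+\kappa_c)^2\,\partial_{\kappa_c}D\le\tfrac12\partial_{\tau_c}D+\Gamma_c+(1-\varsigma)\kappa_c .
\end{equation}

Next, $\Gamma_c$ does not increase when $\tau$ is lowered. Indeed, the weaker observation $\tilde U$ can be obtained by rescaling $U$ and adding independent noise. If $\tilde\zeta,\tilde\beta$ are the corresponding vectors, then $\E[\zeta\mid\xi,\tilde U]=\tilde\zeta$. It follows that $\tilde\beta=\E_{\mathsf Q}[\beta\mid S,\tilde U]$, and Jensen's inequality applies.

Finally, follow the path on which, for $c\in\mathcal C$ and $0\le v\le u$, the parameters are $\tau_c-v/(2+2v)$ and $\kappa_c=v$. By \eqref{eq:pde}, the derivative of $D$ along it is at most $(1+v)^{-2}\sum_{c\in\mathcal C}\{\Gamma_c(\tau)+(1-\varsigma)v\}$. Integrating proves the lemma.
\end{proof}

\subsection{Proof of part (b)}
Put $\alpha=\eps/\Lambda$ and $f_R=\alpha\sum_{c\subset R}\sigma_cF\mathbf 1_c$, where $F$ is a uniform pattern and the $\sigma_c$ are independent $N(0,1)$ variables. With probability $1-o(1)$, all $|\sigma_c|\le\Lambda$. By (F2), the reduction to testing applies with $e_0\asymp\alpha^2$. It remains to prove \eqref{eq:tv}.

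Cut the stream into blocks of length at most $n_0=\lceil H/(32\alpha^2)\rceil$. Call a block, or an initial part of it, \emph{good} if it satisfies \eqref{eq:gram} and has at most $1/(16\alpha^2)$ points in each cell. Here $G\lesssim\Lambda^2$. All blocks are good with probability $1-o(1)$, and initial parts of good blocks are good.

Fix the design, a good block, the state at its start, a region $R$ and a pattern $F$. After $i$ steps of the block, use the setting of Lemma \ref{lem:exchange} for the first $i$ observations, with $S$ the current state. For $j\in I_c$ let $\phi_{c,j}=\alpha F(x_j)$ if $c\subset R$, and zero otherwise. Let
\[
\tau_c=1-\alpha^2|I_c|\ \ge\ 15/16 .
\]
Write $D_i$ and $\Gamma_{i,c}$ for the resulting $D(\tau,0)$ and $\Gamma_c(\tau)$. Then $D_0=0$.

\paragraph{One more observation.}
Let $c=c(x_i)$ be the cell of $x_i$. If $c\not\subset R$, the new pair $(y_i,U_i)$ is independent of the past and has the same law under $\mathsf P$ and $\mathsf Q$. So $D_i\le D_{i-1}$.

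If $c\subset R$, apply the lemma at time $i-1$ with $\varsigma=0$, $\mathcal C=\{c\}$ and $u=2\alpha^2$. This lowers $\tau_c$ by less than $\alpha^2$, and we lower it further to its new value. Now draw independent $U_i\sim N(0,1+\tau_c)$ and $Z''\sim N(0,1)$, and set
\[
y_i=\frac{\sqrt{\tau_c}}{1+\tau_c}U_i+\frac{F(x_i)}{\sqrt2}V_c+\Big(\frac1{1+\tau_c}-\frac{F(x_i)^2}2\Big)^{1/2}Z''.
\]
Under both laws, $y_i-\alpha F(x_i)\sigma_c$ is standard Gaussian, has covariance $\sqrt{\tau_c}$ with $U_i$, and is, jointly with $U_i$, independent of $\sigma$ and the earlier observations. Since $\sigma_c=0$ under $\mathsf Q$, this single kernel generates the correct new pair under both laws. Update the state and discard $V_c$. By data processing,
\begin{equation}\label{eq:step}
D_i\le D_{i-1}+\mathbf 1_R(x_i)\big\{2\alpha^2\Gamma_{i-1,c(x_i)}+2\alpha^4\big\}.
\end{equation}

\paragraph{End of a block.}
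After the last step $i^*$ of the block, apply the lemma with $\varsigma=1$ and with $\mathcal C$ the cells of $R$. Discard $U$, and let $u\to\infty$. Then $V_c/\sqrt u\to\sigma_c$, and lower semicontinuity of relative entropy gives
\begin{equation}\label{eq:end}
\E_\sigma\KL\big(\mathsf Q^S\,\|\,\mathsf P^{S\mid\sigma}\big)\le D_{i^*}+\sum_{c\subset R}\Gamma_{i^*,c}.
\end{equation}

\paragraph{Averaging.}
Let $\bar\Gamma_{i,c}$ be the average of $\Gamma_{i,c}$ over the patterns of the region containing $c$, and over the null law of the starting state. It depends only on the design points seen so far. The same vector $\beta$ serves all regions and patterns. So, if the first $i$ points of the block are good, \eqref{eq:gram} and \eqref{eq:beta} give
\[
\sum_c\bar\Gamma_{i,c}\le3\alpha^2GM\lesssim\eps^2M .
\]
The cell $c(x_i)$ is uniform and independent of the earlier design. The expectation of $\bar\Gamma_{i-1,c(x_i)}$ on the good event is therefore $O(\eps^2M/H)$.

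Given the design and $f_R$, the states at the ends of blocks form a Markov chain. By the chain rule, the relative entropy between the two laws of the last state is at most the sum over blocks of the conditional relative entropies, with starting states drawn from the null. Writing $\KL_x$ for relative entropy given the design, \eqref{eq:step} and \eqref{eq:end} yield
\[
\sum_R\E\big[\mathbf 1_{\text{all good}}\,\KL_x(P_0\|P_{f_R})\big]\lesssim\frac{n\alpha^2\eps^2M}H+n\alpha^4+\Big(1+\frac n{n_0}\Big)\eps^2M\lesssim\frac{nM\eps^4}H ,
\]
where the last step uses \eqref{eq:wlog}. The right side is at most $\eta N$. Pinsker's and Jensen's inequalities give \eqref{eq:tv} for small $\eta$.\hfill$\square$

\subsection{Proof of part (c)}
Put $f_R=\eps F$ with $F$ a uniform pattern, so that $e_0\asymp\eps^2$. Use blocks of length at most $n_0=\lceil N/(\Lambda^2\eps^2)\rceil$. With probability $1-o(1)$, every block satisfies \eqref{eq:gram} with $G\lesssim\Lambda$ and has at most $2/(\Lambda^2\eps^2)$ points in each region. Fix such a design.

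In block $k$, let $\phi$ be the vector of values of $f_R$. The likelihood ratio of the block is proportional to $e^{\langle\phi,y\rangle}$, and $|\phi|^2\le2/\Lambda^2$. Clip the exponent to $[-1,1]$ and renormalize, obtaining a density $L_k\in[e^{-2},e^2]$ with respect to the null. This changes the law of a block by $O(e^{-\Lambda^2/8})$ in total variation, and that of the whole sample by $o(1)$.

Let $\Pi$ list the states at all block boundaries in all epochs. Let $\Pi_k$ be the $2MT$ bits at the two ends of block $k$. Specifying $\Pi$ imposes on each block a separate constraint, which depends only on $\Pi_k$. The likelihood ratio of $\Pi$ is consequently $\prod_kr_k$, where $r_k=\E_0[L_k\mid\Pi_k]$. Since $\E_0r_k=1$ and $r_k\ge e^{-2}$, the relative entropy of the null law of $\Pi$ with respect to the clipped alternative is
\[
-\sum_k\E_0\log r_k\lesssim\sum_k\E_0(r_k-1)^2.
\]
View $L_k$ as a vector indexed by $(R,F)$, with squared norm $\sum_R\E_F(\cdot)^2$. By \eqref{eq:gram} it is an $e^2\eps\sqrt G$-Lipschitz function of $y$. Gaussian concentration and \eqref{eq:subg} give $\sum_R\E_F\E_0(r_k-1)^2\lesssim\eps^2GMT$. By \eqref{eq:wlog} there are $O(n\eps^2\Lambda^2/N)$ blocks. The relative entropies therefore sum to $O(nMT\eps^4\Lambda^3/N)=O(\eta N)$, and \eqref{eq:tv} follows.\hfill$\square$

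\section{Proofs of the Main Results}
\subsection{A family of compositions}\label{app:family}
Assume $s\le1$. Take a small $\delta$, and let $m$ be a power of two, possibly one, with $m^{t+b}\delta^b$ sufficiently small. We construct a family in $\mathcal F$ with
\begin{equation}\label{eq:params}
\eps\asymp\delta^s,\qquad H\asymp\eps^{-p},\qquad N\asymp Hm^{-d/q},\qquad\lambda\asymp\frac1{Nm^{d+t}} .
\end{equation}

\paragraph{Design.}
Divide $[0,1]^d$ into $N$ cubes of side $r\asymp(m\delta)^{1/q}$. The regions $R$ are the concentric cubes of half the volume, with centers $x_R$, and $\rho$ is uniform on their union. Divide each region into equal cells of side comparable to $\delta^{1/q}$. Let $\varphi_R$ be a rescaled smooth cutoff that equals one on $R$ and is supported in the surrounding cube. Let $\psi_c\in[0,1]$ be a rescaled smooth bump that is supported in $c$ and equals one on its middle half. Put $\psi=\sum_c\psi_c$.

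\paragraph{Patterns.}
The Rudin--Shapiro signs $a_j=\pm1$ satisfy $|\sum_{j<m}a_jz^j|\le\sqrt{2m}$ for $|z|=1$ \citep{rudin}. Write $[m]=\{0,\ldots,m-1\}$, and let $\iota$ be a bijection from $[m]^{t-1}$ to $[m^{t-1}]$. For $k'=(k_2,\ldots,k_t)\in[m]^{t-1}$ define
\[
G_{k'}(u)=\frac1{\sqrt{2m}}\sum_{j\in[m]}a_j\cos(2\pi\omega_{k',j}u),\qquad\omega_{k',j}=1+\frac jm+\frac{\iota(k')}{m^t}.
\]
The $\omega_{k',j}$ are distinct multiples of $m^{-t}$ in $[1,2)$. We have $|G_{k'}|\le1$, and hence $|G_{k'}'|\le4\pi$ by Bernstein's inequality. The function $G_{k'}$ has period $m^t$ and mean square $1/4$. The patterns of $R$ are indexed by $k=(k_1,k')\in[m]^t$ and $v\in[m]^d$:
\[
F(x)=\psi(x)\,G_{k'}\big(x_1/\delta+k_1+v^\top(x-x_R)/r\big).
\]
Here $x_1$ is the first coordinate of $x$. Along a line parallel to the first axis, the argument of $G_{k'}$ crosses an interval of length $\gtrsim\delta^{-b}\gg m^t$ in the middle half of a cell. This gives (F2).

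For (F3), let $\phi$ be real and supported in $R$, and let $\Phi$ be the Fourier transform of $\psi\phi$. Averaging over $k_1$ makes the terms with different $j$ orthogonal, so
\[
\E_F\Big(\int F\phi\,d\rho\Big)^2\lesssim\frac1{m^{d+t}}\sum_{k',j,v}\big|\Phi\big(\omega_{k',j}(e_1/\delta+v/r)\big)\big|^2,
\]
where $e_1$ is the first unit vector. These frequencies are $1/r$-separated. For equal $\omega$ this is clear. For different $\omega$ the first coordinates differ by at least $m^{-t}/\delta-2m/r\ge1/r$, because $m^{t+1}\delta/r\asymp m^{t+b}\delta^b$ is small. By the Plancherel--P\'olya inequality, the sum of $|\Phi|^2$ over a $1/r$-separated set is $O(r^d\|\psi\phi\|_2^2)$ when $\psi\phi$ is supported in a cube of side $r$. Since $r^d=1/N$, this proves (F3).

\paragraph{Layers.}
Given $(k_R,v_R)$ and $|\sigma_c|\le1$, define $\tilde h:[0,1]^d\to\R^t$ by
\[
\tilde h=e_1\Big\{x_1+\delta\sum_R\varphi_R\frac{v_R^\top(x-x_R)}r\Big\}+\delta\sum_R\varphi_Rk_R+e_t\frac\delta4\sum_c\sigma_c\psi_c .
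\]
The sums over $R$ have height $O(r^q)$ at scale $r$, and the sum over $c$ has height $O(\delta)$ at scale $\delta^{1/q}$. So $\tilde h$ has bounded H\"older norm of index $q$. Let $\vartheta$ be smooth, equal to one on $[-1/4,1/4]$, and supported in $(-1/2,1/2)$. The function
\[
g_0(u)=\sum_{k'\in[m]^{t-1}}G_{k'}(u_1)\,(u_t-k_t)\prod_{j=2}^t\vartheta(u_j-k_j)
\]
is bounded and Lipschitz, uniformly in $m$. On a cell $c\subset R$ we have exactly $g_0(\tilde h/\delta)=\sigma_cF_R/4$.

Let $f_1$ be a small constant multiple of $\tilde h$, and let $l^*$ be the first $l\ge2$ with $q_l\le1$. The layers between them act as small multiples of the identity on the relevant bounded set, so the input to layer $l^*$ is $\eta_0\tilde h$ for a constant $\eta_0>0$. Let the first coordinate of $f_{l^*}(u)$ be a small multiple of $\delta^{q_{l^*}}g_0(u/(\eta_0\delta))$, and let the others be zero. A later layer receives a first coordinate in some interval $[-a,a]$ with $a\le1$. It multiplies this coordinate by a small multiple of $a^{(q_l\wedge1)-1}$. This linear map on $[-a,a]$ extends to a function in the ball of index $q_l$. The output is a constant times $\delta^s\sigma_cF_R$, which proves (F1).

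If $s>1$, take $m=1$, $\eps\asymp\delta$ and the single pattern $F=\psi$. Let $f_1$ be a small multiple of $e_1\delta\sum_c\sigma_c\psi_c$, and let the other layers be linear on the relevant range. This gives (F1) and (F2) with $H\asymp\eps^{-p}$, which is all that part (a) uses.

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:epochs}}
Proposition \ref{prop:general}(a) with $m=1$ shows that $\mathcal R_T\gtrsim\max\{n^{-2/(2+p)},M^{-2/p}\}$ for every $T$. If $\chi=1$, the third term of $\Psi$ is a weighted geometric mean of these two, so the lower bound in Theorem \ref{thm:main} follows.

Let $\chi<1$, and choose $m^{t+bd}\asymp\delta^{-2s}$. The second condition in \eqref{eq:cond} says exactly that $m^{t+b}\delta^b\to0$. By \eqref{eq:params},
\[
\lambda\asymp\frac1{Hm^{t+bd}}\asymp\frac{\eps^2}H,\qquad N\asymp\eps^{-p+2\chi},\qquad HN\eps^{-4}\asymp\eps^{-2(2+p-\chi)}.
\]
Apply part (b) with $\eps^2$ a small multiple of $(nM)^{-1/(2+p-\chi)}$. This completes the lower bound, and the upper bound was proved in Appendix \ref{app:upper}.

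In case (i), $M^{-2/(2+t/s)}\le M^{-2/p}$, so the two bounds match. In case (ii), the third term of $\Psi$ at $M=n^\mu$ is at most $n^{-2/(2+p)}$ if and only if $\mu\ge(p+2-2\chi)/(2+p)$. For such $\mu$, both $M^{-2/p}$ and $M^{-2/(2+t/s)}$ are also at most $n^{-2/(2+p)}$, because $\chi\le1$ and $p\ge t/s+2\chi$.

For Theorem \ref{thm:epochs}, choose the smaller value $m^{d+t}\asymp\delta^{-2s}$. Then $\lambda\asymp\eps^2/N$ and $N\asymp\eps^{-p+\chi'}$, since $\chi'=2d/\{q(d+t)\}$. Hence $N^2\eps^{-4}\asymp\eps^{-2(2+p-\chi')}$, and part (c) gives the result.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:laplace}}
Put $q=(d+1)/2$ and $p=2d/q$. The head is $1/2$-H\"older by Sobolev embedding. A ball of $W_2^r$ on a $k$-dimensional cube, with $r>k/2$, has $u$-entropy $O(u^{-k/r})$ in the supremum norm \citep{bs}. The class therefore has $\eps$-entropy $O(\eps^{-2d/q}+\eps^{-2t/(t+1)})=O(\eps^{-p})$. Least squares over a net attains risk $O(n^{-2/(2+p)})$ with $O(n^{p/(2+p)})$ bits of output.

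For the lower bounds, use the design of Appendix \ref{app:family} with $m\delta$ small. The patterns are $F=\psi\cos(2\pi v^\top(x-x_R)/r)$ for $v\in\{m,\ldots,2m-1\}^d$. For large $m$, a cell contains $\gtrsim m^b$ periods, which gives (F2). Bessel's inequality gives (F3) with $\lambda\asymp1/(Nm^d)$. Take
\[
\tilde h=e_1\delta\sum_R\varphi_R\frac{v_R^\top(x-x_R)}r+e_2\frac\delta4\sum_c\sigma_c\psi_c,\qquad g_0(u)=u_2\cos(2\pi u_1)\,\vartheta\Big(\frac{u_1}{4dm}\Big)\prod_{j\ge2}\vartheta(u_j).
\]
Again $g_0(\tilde h/\delta)=\sigma_cF_R/4$ on $c$. A sum of disjoint bumps of width $w$ and height $O(w^q)$ in the unit cube has $W_2^j$ norm $O(w^{q-j})$ for integers $j$. By interpolation, $\tilde h$ is bounded in $W_2^q$. In the same way, $g_0(\cdot/\delta)$ has $W_2^{(t+1)/2}$ norm $O(\sqrt{m/\delta})$. After rescaling by constants, (F1) holds with
\[
\eps\asymp\sqrt{\delta/m},\qquad H\asymp\eps^{-p}m^{-d/q},\qquad N\asymp\eps^{-p}m^{-2d/q}.
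\]
With $m$ a large constant, Proposition \ref{prop:general}(a) shows that the rate and the model size above are optimal. With $m^{bd}\asymp\eps^{-2}$, part (b) applies and $HN\eps^{-4}\asymp\eps^{-2\{2+p-6/(d-1)\}}$. With $m^d\asymp\eps^{-2}$, part (c) applies and $N^2\eps^{-4}\asymp\eps^{-2\{2+p-8/(d+1)\}}$. In both cases $m\delta\asymp m^2\eps^2\to0$, because $bd>2$. Solving for $M$ and $MT$ as in the preceding subsection, with $2/(2+p)=(d+1)/(3d+1)$, gives the stated exponents.\hfill$\square$

\end{document}
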